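\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Additive-Noise Two-Way Relay Channels on Which Decoding the Sum or Both Messages Is Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a discrete memoryless two-way relay channel with no direct link, and with independent uniform inputs from a finite field, the relay can decode the sum of the messages at rate $a=I(X_1\oplus X_2;Y_3)$ per user, or both messages at total rate $s=I(X_1,X_2;Y_3)$. Given any $0\le a\le s$, any downlink and any $\epsilon>0$, we construct an additive-noise uplink over a large field that has these two values to within $\epsilon$, and on which time sharing of the two strategies comes within $\epsilon$ of the whole capacity region. The cut-set bound for this uplink allows each user the rate $s-\epsilon$. The proof rests on a new strong converse, valid for arbitrary relay operations and adaptive users. It follows that the infimum, over all discrete memoryless two-way relay channels, of the ratio of the sum capacity to its cut-set bound is exactly $1/2$.
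\end{abstract}

\section{Introduction}\label{sec:intro}

We derive an outer bound for the discrete memoryless two-way relay channel (TWRC) with no direct link, and use it to show how far functional-decode-forward can be improved in general.

Let the users' inputs $X_1,X_2$ be independent and uniform on a finite field $\mathcal F$, let $Y_3$ be the relay's received signal, and put
\begin{equation*}
U=X_1\oplus X_2,\quad a=I(U;Y_3),\quad s=I(X_1,X_2;Y_3).
\end{equation*}
Following an idea of Nazer and Gastpar, Ong, Kellett, and Johnson~\cite{okj} showed that on any uplink the relay can decode the sum of the messages at rates below $a$. Their strategy is called \emph{functional-decode-forward with linear codes} (FDF-L). In \emph{complete-decode-forward} (CDF), the relay decodes both messages. With a good enough downlink, the better of the two gives the sum rate $\max\{2a,s\}$.

FDF-L makes no use of the remaining $s-a=I(X_1,X_2;Y_3|U)$ bits in the relay's signal. The cut-set bound can count all of these bits for each user, and so permits sum rates up to $2s$. We ask whether some strategy can always recover a part of the difference.

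The numerical example in~\cite{okj} suggests where to look. If its four output letters are renamed $10,01,11,00$ in order, its uplink becomes the \emph{additive-noise uplink}
\begin{equation}\label{eq:additive}
Y_3=(X_1\oplus N_1,\;X_2\oplus N_2),
\end{equation}
where the noise $N=(N_1,N_2)$ equals $00,01,10,11$ with probabilities $0.4,0.2,0.1,0.3$. We study \eqref{eq:additive} over larger fields.

To see the obstacle, compare two uplinks. On the noiseless adder, the input pairs consistent with an output form one of $|\mathcal F|$ lines, and the relay only has to name the line. Now suppose that they form a random set of the same density. A user who saw this set would learn almost as much as from the line, so the cut-set bound hardly changes. But the set has no short description. A converse based on this observation has to cover:
\begin{itemize}
\item codebooks with any algebraic structure, possibly adapted to the downlink signals, and
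\item relays that decode nothing, and whose transmissions depend on the uplink noise.
\end{itemize}

The rates in~\cite{okj} have been improved by nonuniform inputs and simultaneous decoding~\cite{pp,lim}. The relay can also use systematic computation codes~\cite{ng,okj}, compress its signal~\cite{sos}, or combine compression with partial decoding~\cite{gtn}. The closest converses that we know restrict either the code or the relay. Sen, Lim, and Kim~\cite{slk} bound the rates of a random linear ensemble. Khisti, Hern, and Narayanan~\cite{khn} bound the rate at which the modulo sum can be decoded on an erasure uplink. Without such restrictions, the cut-set bound with independent inputs is tight for deterministic uplinks and non-adaptive users~\cite{oj}, and the cut-set bound is within half a bit per user of the capacity of the Gaussian TWRC~\cite{ncl}. Converses below the cut-set bound are known for one-way relay networks~\cite{ary,egn,gll}.

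In this paper, we show that the answer is no. For any $0\le a\le s$ and any downlink, there are uplinks of the form \eqref{eq:additive}, over large fields, that approach these two values and on which time sharing of FDF-L and CDF approaches the capacity region (Theorem~\ref{thm:main}). Their uplink cut-set bound approaches $s$ for each user. Hence no continuous function of $(a,s)$ that somewhere exceeds $\max\{2a,s\}$ is an achievable sum rate on all uplinks, whichever downlink is fixed.

Two ideas in the proof come from other areas. We split a set into pieces that are constant on some coordinates and well spread on the others, as is done in communication complexity~\cite{glmwz} and for random oracles with advice~\cite{cdgs}. We use high moments to control a random hash on many sets at once, as in the work of Trevisan and Vadhan~\cite{tv}.

We will first prove the outer bound and then construct the channels that meet it. For a family of high-rate uplinks with a noiseless downlink, we will show that the gain from a faster downlink is only logarithmic in its rate. Finally, we will find the largest possible ratio of the cut-set bound to the sum capacity.

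\section{Channel Model}\label{sec:model}

The users are nodes 1 and 2, and the relay is node 3. The uplink $p^*(y_3|x_1,x_2)$ and the downlink $p^*(y_1,y_2|x_3)$ are memoryless, have finite alphabets, and act independently. We write $\mathcal X=\mathcal X_1\times\mathcal X_2$. Logarithms are to base two, and bold letters denote blocks.

The messages $W_1,W_2$ are independent, and $W_i$ is uniform on $M_i=\lceil 2^{nR_i}\rceil$ values. At time $t\in\{1,\dots,n\}$, the relay sends a function of its earlier received signals. User $i$ sends a function of $W_i$ and of its own earlier received signals. At the end, user $i$ estimates the other message as $g_i(\boldsymbol Y_i,W_i)$. The nodes may use random seeds. The \emph{capacity region} $\mathcal C$ is the closure of the set of rate pairs at which the average error probability can tend to zero.

In~\cite{okj}, the users' inputs depend only on their messages. Our converse allows adaptation and our coding schemes do not use it, so all results hold in both models.

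For the downlink, put
\begin{equation*}
C=\max_{p(x_3)}I(X_3;Y_1,Y_2).
\end{equation*}
Let $\mathcal D$ be the set of rate pairs with $R_1\le I(X_3;Y_2)$ and $R_2\le I(X_3;Y_1)$ for some $p(x_3)$. The cut-set bound~\cite[Sec.~15.10]{ct} says that every pair in $\mathcal C$ lies in $\mathcal D$ and satisfies
\begin{equation}\label{eq:cutset}
R_1\le I(X_1;Y_3|X_2),\quad R_2\le I(X_2;Y_3|X_1)
\end{equation}
for some $p(x_1,x_2)$.

For $0\le a\le s$ and $c\ge0$, let $\mathcal H(a,s,c)$ be the set of nonnegative pairs that satisfy, for some $\alpha\in[0,1]$,
\begin{subequations}\label{eq:H}
\begin{align}
R_1,R_2&\le\alpha a+(1-\alpha)s,\label{eq:H1}\\
R_1+R_2&\le2\alpha a+(1-\alpha)(s+c).\label{eq:H2}
\end{align}
\end{subequations}
For such a pair, set $\rho_i=(R_i-\alpha a)^+/(1-\alpha)$, or $\rho_i=0$ if $\alpha=1$. Then $R_i\le\alpha a+(1-\alpha)\rho_i$ and
\begin{equation}\label{eq:pentagon}
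0\le\rho_1,\rho_2\le s,\qquad\rho_1+\rho_2\le s+c.
\end{equation}
So $\mathcal H(a,s,c)$ is the convex hull of $[0,a]^2$ and the region \eqref{eq:pentagon}.

We write $\mathcal A\subseteq_g\mathcal B$ if $((R_1-g)^+,(R_2-g)^+)\in\mathcal B$ for every $(R_1,R_2)\in\mathcal A$. When one rate is zero, \eqref{eq:H1} implies \eqref{eq:H2}. It follows that, if $|a-a'|\le\eta$ and $|s-s'|\le\eta$, then
\begin{equation}\label{eq:lipschitz}
\mathcal H(a,s,c)\subseteq_{\eta+|c-c'|/2}\mathcal H(a',s',c').
\end{equation}

\section{Lists and Additive Noise}\label{sec:lists}

The outer bound uses two properties of an uplink. One limits the information in an output. The other limits the chance that several wrong inputs are all plausible.

\begin{definition}\label{def:channel}
Let $0\le a\le s$, and let $k\ge1$ be an integer. A channel $p(y|x)$ with input alphabet $\mathcal X$ is an \emph{$(a,s,k)$-channel} if $p(y|x)=2^sp_0(y)\theta(x,y)$ for a distribution $p_0$ and a function $0\le\theta\le1$ such that
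\begin{equation}\label{eq:overlap}
\sum_yp(y|x^0)\prod_{j=1}^r\theta(x^j,y)\le2^{-r(s-a)}
\end{equation}
for all $1\le r\le k$ and all distinct $x^0,\dots,x^r\in\mathcal X$.
\end{definition}

Every channel is an $(s,s,k)$-channel with $s=\log\sum_y\max_xp(y|x)$. In general, the parameters $a$ and $s$ need not be the mutual informations of Sec.~\ref{sec:intro}. They nearly are for the channels in Lemma~\ref{lem:noise} below.

\begin{lemma}\label{lem:list}
The output of an $(a,s,k)$-channel can be extended to $Z=(Y,L)$, where $L\subseteq\mathcal X$ is a list, and $p_0$ can be extended to a distribution of $Z$, so that
\begin{equation}\label{eq:list}
p(z|x)=2^sp_0(z)\mathbf 1(x\in L),\quad p_0\{x\in L\}=2^{-s}.
\end{equation}
Given the input, any $r\le k$ other points of $\mathcal X$ all lie in $L$ with probability at most $2^{-r(s-a)}$.
\end{lemma}

\begin{IEEEproof}
Under $p_0$ and given $y$, put each $x$ in $L$ independently with probability $\theta(x,y)$. Define $p(z|x)$ by the first identity in \eqref{eq:list}. Summing it over $L$ returns $p(y|x)$, and summing it over $z$ gives the second identity. Given the input $x^0$ and the output $y$, the points $x\ne x^0$ still enter $L$ independently with probabilities $\theta(x,y)$. So the last claim is \eqref{eq:overlap}.
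\end{IEEEproof}

Now consider \eqref{eq:additive} with $|\mathcal F|=q$ and independent uniform inputs. Here $Y_3$ is uniform and independent of $N$, so
\begin{subequations}\label{eq:infos}
\begin{align}
I(X_1,X_2;Y_3)&=2\log q-H(N),\\
I(U;Y_3)&=\log q-H(N_1\oplus N_2),\\
I(X_i;Y_3)&=\log q-H(N_i).
\end{align}
\end{subequations}

\begin{lemma}\label{lem:noise}
Fix $0\le a\le s$ and $k$, and let $q\to\infty$ through powers of two. There are sets $\mathcal N\subseteq\mathcal F^2$ such that, for $N$ uniform on $\mathcal N$:
\begin{enumerate}
\item every row and every column of $\mathcal N$ has $(1+o(1))2^{-s}q$ points;
\item $I(X_1,X_2;Y_3)\to s$, $I(U;Y_3)\to a$, and $I(X_i;Y_3)\to0$;
\item the uplink \eqref{eq:additive} is an $(a',s',k)$-channel, where $a'\to a$ and $s'\to s$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $b=s-a$. Take any $\mathcal K\subseteq\mathcal F$ of size $\lceil2^{-a}q\rceil$, and let $\mathcal N_0=\{\nu\in\mathcal F^2:\nu_1\oplus\nu_2\in\mathcal K\}$. Let $\mathcal B$ contain each point of $\mathcal F^2$ independently with probability $2^{-b}$, and set $\mathcal N=\mathcal N_0\cap\mathcal B$.

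We use McDiarmid's inequality~\cite{mcd}: if a function of $d$ independent variables changes by at most $\beta$ when one variable changes, it deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/(d\beta^2)}$. We apply it to two families of counts.

First, count the points of $\mathcal N$ on each row, each column, and each line $\nu_1\oplus\nu_2=\text{const}\in\mathcal K$. The mean is $2^{-b}|\mathcal K|$ on rows and columns, and $2^{-b}q$ on the other lines. There are at most $3q$ counts, and we take $(d,\beta,u)=(q,1,q^{3/4})$.

Second, for $r\le k$ and distinct nonzero $e_1,\dots,e_r\in\mathcal F^2$, count the $\nu\in\mathcal N_0$ for which $\nu,\nu\oplus e_1,\dots,\nu\oplus e_r\in\mathcal B$. The mean is $2^{-(r+1)b}|\mathcal N_0|$. There are at most $kq^{2k}$ counts, and we take $(d,\beta,u)=(q^2,k+1,q^{3/2})$.

By the union bound, we can fix $\mathcal B$ so that all these counts are $1+o(1)$ times their means, uniformly. This proves 1), and 2) follows from \eqref{eq:infos}.

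For 3), take $p_0$ uniform, $\theta(x,y)=\mathbf 1(x\oplus y\in\mathcal N)$, and $s'=\log(q^2/|\mathcal N|)$. The second family, with $e_j=x^0\oplus x^j$, bounds the left side of \eqref{eq:overlap} by $\min\{1,2^{\eta-rb}\}$ for some $\eta\ge0$ that tends to zero. So \eqref{eq:overlap} holds with $s'-a'=\min\{s',(b-\eta)^+\}$.
\end{IEEEproof}

\section{An Outer Bound and Two Capacity Approximations}\label{sec:results}

\subsection{The Outer Bound}

We allow the uplink to be active only for a fraction $\lambda$ of the time. This will let us remove the additive constants later.

\begin{theorem}\label{thm:outer}
Consider a TWRC with uplink
\begin{equation*}
p^*(y_3|x)=\lambda p(y_3|x)+(1-\lambda)p'(y_3),
\end{equation*}
where $0<\lambda\le1$, $p$ is an $(a,s,k)$-channel, and $p'$ is any distribution. Put $g=2\lambda+C/k$. Then
\begin{equation}\label{eq:outer}
\mathcal C\subseteq_g\mathcal H(\lambda a,\lambda s,\lambda\log k).
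\end{equation}
At any rate pair that \eqref{eq:outer} excludes, the probability that both users decode correctly tends to zero.
\end{theorem}

\begin{remark}
The proof compares two shapes. For fixed downlink outputs, the correctly decoded message pairs form a matching. The pairs that produce given inputs at given times form a product set. A matching contains at most the square root of the number of points in a product set.
\end{remark}

\subsubsection{Two Changes of Measure}
Put $b=s-a$ and fix $\delta>0$. Let $T$ be the set of times at which the uplink uses $p$. We condition on $T$, on the uplink outputs outside $T$, and on all random seeds. These are independent of the messages and of the remaining noise, and the code is now deterministic. With probability tending to one, $\ell=|T|$ satisfies $|\ell-\lambda n|\le n^{2/3}$. We assume this, and all estimates below are uniform in the values conditioned on.

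Extend the outputs at the times in $T$ to $Z[t]=(Y_3[t],L[t])$ by Lemma~\ref{lem:list}. The relay ignores the lists. Write $W=(W_1,W_2)$ and $V=(\boldsymbol Y_1,\boldsymbol Y_2)$. Let $x_t(w,v)\in\mathcal X$ be the users' input pair at time $t$. It depends on $v$ only through the times before $t$. Put
\begin{equation*}
\kappa(v|\boldsymbol z)=\prod_{t=1}^np^*\big(v[t]\,\big|\,x_3[t]\big),
\end{equation*}
where $x_3[t]$ is computed from the entries of $\boldsymbol z$ before time $t$. The joint distribution is
\begin{equation}\label{eq:joint}
P(w,\boldsymbol z,v)=\frac{\kappa(v|\boldsymbol z)}{M_1M_2}\prod_{t\in T}p\big(z[t]\,\big|\,x_t(w,v)\big).
\end{equation}
For $D\subseteq T$, let
\begin{equation*}
\mathcal L_D=\{w:x_t(w,V)\in L[t]\text{ for all }t\in D\},
\end{equation*}
and write $\mathcal L=\mathcal L_T$.

\noindent{\bf Uplink:}\\
\indent Define the distribution $P_0(\boldsymbol z,v)=\kappa(v|\boldsymbol z)\prod_{t\in T}p_0(z[t])$, with expectation $\mathbb E_0$. By \eqref{eq:list} and \eqref{eq:joint}, any set $\mathcal A$ of message pairs determined by $(\boldsymbol Z,V)$ satisfies
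\begin{equation}\label{eq:count}
P\{W\in\mathcal A\}=\frac{2^{s\ell}}{M_1M_2}\,\mathbb E_0|\mathcal A\cap\mathcal L|.
\end{equation}
Under $P_0$, the list $L[t]$ is independent of all earlier entries of $\boldsymbol Z$ and $V$. Given those entries, it therefore contains $x_t(w,V)$ with probability $2^{-s}$, for each fixed $w$. Conditioning successively on the past gives
\begin{equation}\label{eq:mean}
\mathbb E_0|\mathcal L_D|=M_1M_2\,2^{-s|D|}.
\end{equation}

\noindent{\bf Downlink:}\\
\indent Here we use the standard argument for the strong converse of a point-to-point channel. Let $\mu$ be the capacity-achieving output distribution of $X_3\to(Y_1,Y_2)$. For every $x_3$, the relative entropy of $p^*(\cdot|x_3)$ with respect to $\mu$ is at most $C$~\cite[Thm.~4.5.1]{gal}.

Let $Q$ be the distribution obtained from \eqref{eq:joint} by replacing $\kappa(v|\boldsymbol z)$ with $\prod_t\mu(v[t])$. Under $P$, the variable $\log(P/Q)$ is a sum of $n$ bounded terms, each with mean at most $C$ given the past. The centered terms are martingale differences. By Chebyshev's inequality, $\log(P/Q)\le n(C+\delta)$ with probability $1-o(1)$. Hence every event $\mathcal E$ satisfies
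\begin{equation}\label{eq:change}
P(\mathcal E)\le2^{n(C+\delta)}Q(\mathcal E)+o(1).
\end{equation}
Under $Q$ and given $(W,V)=(w,v)$, the $Z[t]$ are independent outputs of the channel $p$ with inputs $x_t(w,v)$.

\subsubsection{Cells}
Fix $v$. For $D\subseteq T$, partition the message pairs according to the value of $(x_t(w,v))_{t\in D}$. We call the classes \emph{$D$-cells}. For fixed $v$, user $i$'s inputs depend only on $w_i$, so every cell is a product set.

The next lemma says that a set with few points in each cell rarely has many points in $\mathcal L$. Put
\begin{equation*}
\Gamma=2^{\ell+n(C+2\delta)/k}.
\end{equation*}

\begin{lemma}\label{lem:moment}
Fix $w^0$, $v$, a set $\mathcal S$ of message pairs, $T'\subseteq T$, and $\sigma>0$. Suppose that
\begin{equation}\label{eq:spread}
|\mathcal S\cap\mathcal R|\,(k2^b)^{|E|}\le\sigma
\end{equation}
for every $E\subseteq T'$ and every $E$-cell $\mathcal R$. Under $Q$ and given $(W,V)=(w^0,v)$, the probability that
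$|\mathcal S\cap\mathcal L|>\Gamma\sigma2^{-b|T'|}$
is at most $2^{-n(C+2\delta)}$.
\end{lemma}

\begin{IEEEproof}
The $k$th moment of $|\mathcal S\cap\mathcal L|$ is the sum, over $(w^1,\dots,w^k)\in\mathcal S^k$, of the probability that all $k$ pairs lie in $\mathcal L$. Call $t\in T'$ \emph{fresh} for $w^j$ if $x_t(w^j,v)$ differs from each of $x_t(w^0,v),\dots,x_t(w^{j-1},v)$. Let $f_j$ be the number of such times. By Lemma~\ref{lem:list} and independence over time, the probability is at most $\prod_{j=1}^k2^{-bf_j}$.

Fix $w^0,\dots,w^{j-1}$. Consider those $w^j\in\mathcal S$ for which the times in $T'$ that are not fresh form a given set $E$. They lie in at most $j^{|E|}\le k^{|E|}$ of the $E$-cells. By \eqref{eq:spread}, there are at most $\sigma2^{-b|E|}$ of them, and each has $f_j=|T'|-|E|$. Summing over $E$ gives
\begin{equation*}
\sum_{w^j\in\mathcal S}2^{-bf_j}\le2^\ell\sigma2^{-b|T'|}.
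\end{equation*}
Summing over $w^k,w^{k-1},\dots,w^1$ in turn bounds the $k$th moment by $(2^\ell\sigma2^{-b|T'|})^k$. Markov's inequality completes the proof.
\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{thm:outer}}
For $v=(\boldsymbol y_1,\boldsymbol y_2)$, let
\begin{equation*}
\Pi_v=\{w:g_1(\boldsymbol y_1,w_1)=w_2,\ g_2(\boldsymbol y_2,w_2)=w_1\}.
\end{equation*}
Both users decode correctly exactly when $W\in\Pi_V$. No two pairs in $\Pi_v$ share a coordinate. So, for every cell $\mathcal R$,
\begin{equation}\label{eq:matching}
|\Pi_v\cap\mathcal R|^2\le|\mathcal R|,\qquad|\Pi_v|\le\min\{M_1,M_2\}.
\end{equation}

\noindent{\bf Splitting the matching:}\\
\indent For $w\in\Pi_v$, let $m_D(w)$ be the number of points of $\Pi_v$ in the $D$-cell of $w$. Choose $D(w)\subseteq T$ to maximize
\begin{equation}\label{eq:max}
m_D(w)\,(k2^b)^{|D|},
\end{equation}
breaking ties by a fixed rule. A \emph{piece} is a nonempty set
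\begin{equation*}
\mathcal S=\{w\in\Pi_v\cap\mathcal R:D(w)=D\},
\end{equation*}
where $D\subseteq T$ and $\mathcal R$ is a $D$-cell. The pieces partition $\Pi_v$. With each piece we associate the numbers $\tau=\ell-|D|$ and $m=|\Pi_v\cap\mathcal R|$. The piece is \emph{heavy} if
\begin{equation*}
m>K_\tau\triangleq2^{a\tau+\ell+n\delta}\,\Gamma,
\end{equation*}
and \emph{light} otherwise. Let $\mathcal G_\tau$ be the union of the light pieces with a given $\tau$. All these sets are determined by $v$.

We call a piece $\mathcal S$, or a set $\mathcal G_\tau$, \emph{regular} if it satisfies the corresponding inequality below:
\begin{subequations}
\begin{align}
|\mathcal S\cap\mathcal L|&\le\Gamma m2^{-b\tau},\label{eq:reg1}\\
|\mathcal G_\tau\cap\mathcal L|&\le\Gamma K_\tau k^{\ell-\tau}2^{-b\tau}.\label{eq:reg2}
\end{align}
\end{subequations}

Lemma~\ref{lem:moment} applies to both. If $E\subseteq T\setminus D$ and an $E$-cell contains some $w\in\mathcal S$, it contains at most $m_{D\cup E}(w)$ points of $\mathcal S$. Since $D$ maximizes \eqref{eq:max} for $w$, this number is at most $m(k2^b)^{-|E|}$. So $\mathcal S$ satisfies \eqref{eq:spread} with $T'=T\setminus D$ and $\sigma=m$.

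Similarly, if $E\subseteq T$ and an $E$-cell contains some $w\in\mathcal G_\tau$, it contains at most $m_E(w)\le K_\tau(k2^b)^{\ell-\tau-|E|}$ points of $\mathcal G_\tau$. So $\mathcal G_\tau$ satisfies \eqref{eq:spread} with $T'=T$ and $\sigma=K_\tau(k2^b)^{\ell-\tau}$.

Let $\mathcal E$ be the event that $W\in\Pi_V$ and that either the piece of $W$, or the set $\mathcal G_\tau$ with the same $\tau$, is not regular. These two sets are fixed once $(W,V)$ is given. Lemma~\ref{lem:moment} therefore gives $Q(\mathcal E)\le2\cdot2^{-n(C+2\delta)}$, and \eqref{eq:change} gives $P(\mathcal E)\to0$.

\noindent{\bf Heavy pieces:}\\
\indent Let $\mathcal S$ be a regular heavy piece in the $D$-cell $\mathcal R$. By \eqref{eq:matching}, $m\le|\mathcal R|/K_\tau$. If $\mathcal S$ meets $\mathcal L$, then $\mathcal R\subseteq\mathcal L_D$, because all pairs in $\mathcal R$ have the same inputs on $D$. So \eqref{eq:reg1} implies
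\begin{equation*}
|\mathcal S\cap\mathcal L|\le\frac{\Gamma2^{-b\tau}}{K_\tau}\,|\mathcal R\cap\mathcal L_D|.
\end{equation*}
Sum this over the $D$-cells and then over $D$. By \eqref{eq:count} and \eqref{eq:mean}, the probability that $W$ lies in a regular heavy piece is at most
\begin{equation*}
\sum_{D\subseteq T}2^{s\ell}\,\frac{\Gamma2^{-b\tau}}{K_\tau}\,2^{-s(\ell-\tau)}
=\sum_{D\subseteq T}2^{-\ell-n\delta}=2^{-n\delta}.
\end{equation*}

\noindent{\bf Light pieces:}\\
\indent Let $\xi_\tau$ be the probability that $W\in\mathcal G_\tau$ and $\mathcal E$ does not occur. We have shown that
\begin{equation}\label{eq:success}
P\{W\in\Pi_V\}\le\sum_{\tau=0}^{\ell}\xi_\tau+o(1).
\end{equation}
We bound $\xi_\tau$ in two ways. For each $D$, the numbers $m$ of the pieces add up to at most $|\Pi_V|$. So \eqref{eq:count}, \eqref{eq:matching} and \eqref{eq:reg1} give
\begin{equation}\label{eq:xi1}
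\xi_\tau\le\frac{2^{s\ell}\,2^\ell\,\Gamma\,2^{-b\tau}}{\max\{M_1,M_2\}}
=\frac{2^{a\tau+s(\ell-\tau)}\,2^\ell\Gamma}{\max\{M_1,M_2\}}.
\end{equation}
Using \eqref{eq:count} and \eqref{eq:reg2} instead gives
\begin{align}
\xi_\tau&\le\frac{2^{s\ell}\,\Gamma K_\tau k^{\ell-\tau}2^{-b\tau}}{M_1M_2}\nonumber\\
&\le\frac{2^{2a\tau+(s+\log k)(\ell-\tau)}\,(2^\ell\Gamma)^2\,2^{n\delta}}{M_1M_2}.\label{eq:xi2}
\end{align}
Here $2^\ell\Gamma\le2^{n(g+2\delta+o(1))}$.

Suppose that \eqref{eq:outer} excludes $(R_1,R_2)$. Then, for each $\alpha\in[0,1]$, the larger of the two numbers
\begin{gather*}
\max\{R_1,R_2\}-g-\lambda[\alpha a+(1-\alpha)s],\\
R_1+R_2-2g-\lambda[2\alpha a+(1-\alpha)(s+\log k)]
\end{gather*}
is positive. By compactness, it is at least some $\eta>0$ for all $\alpha$. Taking $\alpha=\tau/\ell$ in \eqref{eq:xi1} and \eqref{eq:xi2} gives $\xi_\tau\le2^{-n(\eta-5\delta-o(1))}$ for every $\tau$. With $\delta=\eta/6$, the right side of \eqref{eq:success} tends to zero. \hfill$\blacksquare$

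\subsection{Channels on Which FDF-L and CDF Suffice}

We first record what the known strategies achieve.

\begin{lemma}\label{lem:inner}
Let $\mathcal X_1=\mathcal X_2=\mathcal F$ have characteristic two, and let $0\le a\le s$. Suppose that independent uniform inputs give $I(U;Y_3)\ge a$, $I(X_1;Y_3|X_2)\ge s$, and $I(X_2;Y_3|X_1)\ge s$. Then $\mathcal H(a,s,0)\cap\mathcal D\subseteq\mathcal C$.
\end{lemma}

\begin{IEEEproof}
Take a pair in this region, with $\alpha$ and $\rho_i$ as in \eqref{eq:H} and \eqref{eq:pentagon}. Split $W_i$ into a part $W_i'$ of rate $\min\{R_i,\alpha a\}$ and a part $W_i''$ of rate $(1-\alpha)\rho_i$. Multiply all rates by a factor slightly below one.

The uplink part of~\cite[Thm.~1]{okj} shows that the relay can decode the sum of two vectors over $\mathcal F$ at any rate below $I(U;Y_3)$. So $\alpha n$ uses deliver $W_1'\oplus W_2'$, where the shorter part is padded with zeros. The pair $(\rho_1,\rho_2)$ lies in the multiple-access region of the uplink~\cite[Sec.~15.3]{ct}, so the remaining uses deliver $W_1''$ and $W_2''$.

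The relay now holds a function of $(W_1,W_2)$ that is injective in each message when the other is fixed. As in~\cite{osbb}, it assigns an independent random codeword to each value of the function, and sends the appropriate codeword in the next block. User 1 has $M_2$ candidates and user 2 has $M_1$. Both decode reliably if $R_2<I(X_3;Y_1)$ and $R_1<I(X_3;Y_2)$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $0\le a\le s$, a downlink, and $\epsilon>0$. Over every sufficiently large finite field of characteristic two, there is an additive-noise uplink \eqref{eq:additive} with the following properties.
\begin{enumerate}
\item For independent uniform inputs, $I(U;Y_3)$ is within $\epsilon$ of $a$. Each of $I(X_1,X_2;Y_3)$, $I(X_1;Y_3|X_2)$ and $I(X_2;Y_3|X_1)$ is within $\epsilon$ of $s$.
\item The capacity region satisfies
\begin{equation}\label{eq:main}
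\mathcal H(a,s,0)\cap\mathcal D\subseteq_\epsilon\mathcal C\subseteq_\epsilon\mathcal H(a,s,0)\cap\mathcal D.
\end{equation}
The inner bound is achieved by time sharing of FDF-L and CDF on the uplink.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\lambda>0$ be small, and put $k=\lceil1/\lambda\rceil$. Take $\mathcal N$ from Lemma~\ref{lem:noise} with parameters $(a/\lambda,s/\lambda,k)$. Let the noise be uniform on $\mathcal N$ with probability $\lambda$, and uniform on $\mathcal F^2$ otherwise. Below, $o(1)$ refers to $q\to\infty$ with $\lambda$ fixed.

Conditioning on which case occurs changes each entropy in \eqref{eq:infos} by at most the binary entropy $h(\lambda)$. Hence $I(U;Y_3)$, $I(X_1,X_2;Y_3)$ and $I(X_i;Y_3)$ are within $h(\lambda)+o(1)$ of $a$, $s$ and $0$ respectively. By the chain rule, the two conditional informations are within $2h(\lambda)+o(1)$ of $s$. Lemma~\ref{lem:inner} and \eqref{eq:lipschitz} give the first inclusion in \eqref{eq:main}, with gap $2h(\lambda)+o(1)$.

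Theorem~\ref{thm:outer} applies, with $p'$ uniform and $g\le\lambda(2+C)$. Together with \eqref{eq:lipschitz} and $\mathcal C\subseteq\mathcal D$, it gives the second inclusion, with gap
\begin{equation*}
\lambda(2+C)+\tfrac12\lambda\log\lceil1/\lambda\rceil+o(1).
\end{equation*}
Choose $\lambda$ small and then $q$ large, so that both gaps are below $\epsilon$.
\end{IEEEproof}

\begin{remark}
The uplink depends on the downlink only through an upper bound on $C$. Some such dependence is necessary. Once the uplink is fixed, a fast enough downlink lets the relay forward $Y_3$ itself, and each user then gets a rate of about $s$.
\end{remark}

\subsection{The Gain from a Faster Downlink}

The next theorem shows that the term $\log k$ in Theorem~\ref{thm:outer} corresponds to a real gain. It is obtained by a form of compress-forward~\cite{sos} in which the relay forwards short lists.

\begin{theorem}\label{thm:fast}
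Fix $0\le a\le s$ with $s\ge1$, and a noiseless downlink $Y_1=Y_2=X_3$, so that $C=\log|\mathcal X_3|$. Put
\begin{equation*}
\mathcal H^*=\mathcal H\big(a,s,\log(1+C)\big)\cap[0,C]^2
\end{equation*}
and $\Delta=\frac12\log s+4$. For the uplink of Lemma~\ref{lem:noise} with $k=\lfloor C\rfloor+1$ and $q$ sufficiently large,
\begin{equation*}
\mathcal H^*\subseteq_\Delta\mathcal C\subseteq_3\mathcal H^*.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Put $c=\log(1+C)$. Since $\log k\le c$ and $2+C/k<3$, the outer bound follows from Theorem~\ref{thm:outer} with $\lambda=1$, from \eqref{eq:lipschitz}, and from $\mathcal D=[0,C]^2$.

If $C<4s$, then $c/2<\Delta-1$, and the inner bound follows from Lemma~\ref{lem:inner} and \eqref{eq:lipschitz}. So let $C\ge4s$. Lemma~\ref{lem:inner} gives both users the rate $(a-\Delta)^+$. By time sharing, it remains to achieve the rates $(\rho_i-\Delta)^+$ for each pair in \eqref{eq:pentagon}. If some $\rho_i\le\Delta$, Lemma~\ref{lem:inner} does this too. Otherwise, put $r_i=\lfloor\rho_i-\Delta+2\rfloor$. Then
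\begin{equation*}
r_i\le s-2,\qquad r_1+r_2\le s+c-\log s-4.
\end{equation*}

User $i$ has a codebook with independent uniform letters in $\{0,1\}^{r_i}$. At each time, it maps its letter to $\mathcal F$ by a new uniformly random function $\psi_i$, known to the relay. The relay forms the list of all letter pairs $(j_1,j_2)$ with
\begin{equation*}
Y_3\oplus(\psi_1(j_1),\psi_2(j_2))\in\mathcal N.
\end{equation*}
The true pair is always listed. By part 1) of Lemma~\ref{lem:noise}, each other pair is listed with probability at most $2^{1-s}$. So the mean list size is at most $1+(1+C)/(8s)$.

An entry, with one bit to mark the end of the list, takes $r_1+r_2+1\le2s$ bits. The mean length of a list is thus at most $2s+(1+C)/4<C$ bits. The lists are independent and identically distributed over time. With probability tending to one, they all fit into the next downlink block.

Each user looks for the message of the other user whose letters, paired with its own, appear in every list. A wrong message of user $i$ passes at each time independently, with probability at most $2^{-r_i}+2^{1-s}\le2^{1-r_i}$. So all rates $R_i<r_i-1$ are achievable, and $r_i-1>\rho_i-\Delta$.
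\end{IEEEproof}

\begin{remark}
Up to $O(1+\log s)$ bits, the sum capacity of these channels is
\begin{equation*}
\min\big\{2C,\ 2s,\ \max\{2a,\ s+\log(1+C)\}\big\}.
\end{equation*}
In particular, the sum capacity is at most $2a+6$ whenever $1+C\le2^{2a-s}$. When $a>s/2$, beating FDF-L by more than a constant therefore requires a downlink whose \emph{rate} is exponential in $2a-s$.
\end{remark}

\section{Comparison with the Cut-Set Bound}\label{sec:comparison}

\subsection{The Largest Possible Gap}

\begin{theorem}\label{thm:half}
Over all discrete memoryless TWRCs whose cut-set bound on the sum rate is positive, the infimum of the ratio of the sum capacity to that bound is $1/2$.
\end{theorem}

\begin{IEEEproof}
Let $(R_1,R_2)$ satisfy the cut-set bound. By \eqref{eq:cutset}, some letter $x_2$ has $I(X_1;Y_3|X_2=x_2)\ge R_1$. If user 2 always sends this letter, the relay can decode and forward $W_1$, so $(R_1,0)\in\mathcal C$. Likewise $(0,R_2)\in\mathcal C$, and time sharing gives $(R_1/2,R_2/2)$.

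Conversely, apply Theorem~\ref{thm:main} with $a=0$, $s=1$, and a noiseless one-bit downlink. The sum capacity is at most $1+2\epsilon$. The cut-set bound is at least $2-2\epsilon$, even if the inputs in \eqref{eq:cutset} must be independent.
\end{IEEEproof}

\begin{remark}
There are also explicit uplinks with ratio tending to $1/2$. Let $|\mathcal F|=2^s$, and view $(X_1,X_2)$ as an element $X$ of the quadratic extension of $\mathcal F$. Let $Y_3=(G,\operatorname{Tr}G(X))$. Here $G$ is a uniform polynomial of degree at most $k$ over the extension, drawn anew at each use, and $\operatorname{Tr}$ is the trace to $\mathcal F$.

The values of $\operatorname{Tr}G$ at any $k+1$ distinct points are independent and uniform, so this is a $(0,s,k)$-channel. Given $Y_3$ and one input, the mean number of candidates for the other input is below two. So both informations in \eqref{eq:cutset} are at least $s-1$ for independent uniform inputs. With a noiseless downlink and $k=C=s$, the cut-set bound is at least $2s-2$, whereas Theorem~\ref{thm:outer} bounds the sum capacity by $s+\log s+6$.
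\end{remark}

\subsection{Numerical Calculations}

\subsubsection{Channel}
By \eqref{eq:infos}, the binary uplink in~\cite{okj} has $a=0.1187$ and $s=0.1536$. The downlink used there has capacity exactly $a$ to each user, so it alone limits the sum rate to $2a$.

We take a better downlink, made of two binary symmetric channels with crossover probability $0.25$. Then $\mathcal D=[0,0.1887]^2$. For the uplink, we take the large-field channel of Theorem~\ref{thm:main}, with the same $a$ and $s$ and with $\epsilon$ small.

\subsubsection{Sum Rates}
To four decimal places, we have
\begin{itemize}
\item CDF: $R_1+R_2=0.1536$.
\item FDF-L: $R_1+R_2=0.2374$.
\item Sum capacity: $R_1+R_2=0.2374$.
\item Cut-set bound: $R_1+R_2=0.3071$.
\end{itemize}
On this channel the downlink has spare capacity, and the cut-set bound is $29\%$ above the FDF-L rate, yet no strategy improves that rate by more than $4\epsilon$.

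\section{Conclusion}\label{sec:conclusion}

We have proved an outer bound for the discrete memoryless TWRC that places no restriction on the codes, on the relay, or on adaptation. For any target values $a\le s$ of $I(U;Y_3)$ and $I(X_1,X_2;Y_3)$, and any downlink, it yields additive-noise uplinks on which time sharing of FDF-L and CDF is optimal to within any $\epsilon>0$. A strategy that improves on the sum rate $\max\{2a,s\}$ must therefore use some further property of the uplink. The same channels show that the cut-set bound can be arbitrarily close to twice the sum capacity, which is the largest possible ratio.

However, these uplinks have large alphabets, and their noise distributions are obtained by random selection. Because of its additive constants, Theorem~\ref{thm:outer} does not determine the capacity of the binary uplink in~\cite{okj} with a better downlink. We also leave open how quickly the ratio in Theorem~\ref{thm:half} can approach $1/2$ as the alphabets grow.

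\end{document}
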